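# Conditionally Optimal Sound Bounds for Wide Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sound verifier must bound the output of every network over an input box, yet we want its bound to be tight on typical networks. We study the best that polynomial time can do on networks with Gaussian weights, fixed depth, proportional widths $\Theta(n)$ and a fixed $\ell_\infty$ radius. For every $\delta>0$, we construct a randomized sound verifier that uses $O(\log n)$ forward and backward passes, with a very large hidden constant. We prove that, with probability tending to one, no polynomial-time sound verifier improves its normalized bound by more than $\delta$. For ReLU networks, this optimality assumes that noisy non-Gaussian component analysis is hard with linearly many samples. For general Lipschitz activations, it assumes a two-dimensional version of that conjecture. Under the first assumption, the best efficient sound bound on a He-initialized ReLU network of equal widths and depth $L$ has order $2^L\epsilon$ once $2^L\epsilon\ge20$. The expected true maximum is at most $2^{L/2}\epsilon$.

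## 1 Introduction

Certifying robustness amounts to bounding a network's output over a box of inputs. Doing so exactly is NP-hard (Katz et al., 2017), even after the parameters are randomly perturbed (Soltanalian, 2026). Interval bound propagation, or IBP (Gowal et al., 2018), is cheap and loose. Linear and semidefinite relaxations (Wong & Kolter, 2018; Raghunathan et al., 2018) are tighter and cost more. Alsubaihi et al. (2019) proposed judging a bound by its behavior under Gaussian weights. Their expected tight bounds (ETB) improve greatly on IBP in that model, but can fail on an individual network. This leaves a basic question. *How tight can an efficient bound be on Gaussian networks if it must be valid on all networks, and what does it cost to reach that limit?*

Known barriers concern particular relaxations (Salman et al., 2019; Mao et al., 2024). Undetectable backdoors (Goldwasser et al., 2022; Bogdanov et al., 2026) hide bad inputs in random-looking weights, but do not identify the best certifiable bound. The closest result is that of Bandeira et al. (2020), extended by Bandeira et al. (2021). By *quiet planting*, they show conditionally that the top eigenvalue is the best efficient bound on a Gaussian quadratic form over the hypercube. They leave the design of optimal quiet plantings in general as an open problem. Networks add two difficulties. The center, biases and readout make neurons inequivalent, and a verifier may exploit anything it can compute about these differences. A planted input must also remain consistent through several nonlinear layers.

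We answer the question, conditionally, for fixed depth, fixed radius and proportional widths. Our *cell spectral bounds* (CSB) sort the neurons into a bounded number of cells, enumerate the possible means and covariances on each cell, and discard those refuted by an eigenvalue test. We show that whatever survives can be quietly planted, assuming that non-Gaussian component analysis is hard. Under that assumption, no efficient sound method does better, including any fixed level of a convex hierarchy and branch and bound with polynomially many branches. The statement is in the spirit of Raghavendra's theorem (2008) and of the average-case hypothesis of Barak et al. (2013). The proof uses the energy increment of regularity lemmas (Frieze & Kannan, 1999), Gordon's inequality (1985), and the sequential revealing of a Gaussian matrix (Bolthausen, 2014; Lu, 2021). All proofs are in the **Appendix**.

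## 2 Methodology

### 2.1 Sound Verifiers and Gaussian Networks

For vectors with $\Theta(n)$ coordinates, write $\langle y,y'\rangle=\frac1n\sum_i y_iy_i'$, $\|y\|^2=\langle y,y\rangle$ and $\|y\|_4^4=\frac1n\sum_i y_i^4$. For matrices, $\|\cdot\|$ is the operator norm. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Fix a depth $L$, a radius $\epsilon>0$, a constant $\Lambda\ge2$ and a Lipschitz activation $\phi$. The network is
$$h_0=\tilde x,\qquad z_\ell=A_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\phi(z_\ell)\quad(1\le\ell\le L),\qquad f(\tilde x)=\langle a,h_L\rangle .$$
All widths, including the input dimension, lie in $[n/\Lambda,\Lambda n]$. We require $\|a\|_4,\|b_\ell\|_4,\|x\|_4\le\Lambda$, where $x$ is the center of the box. The quantity to bound is
$$U_f=\max\{f(\tilde x):\tilde x\in[x-\epsilon\mathbf 1,\,x+\epsilon\mathbf 1]\}.$$
Lower bounds follow by negating $a$. The factor $1/n$ in $f$ puts the range on a constant scale.

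The network is *Gaussian* if the entries of the $A_\ell$ are independent $\mathcal N(0,1/n)$, while $a,b_\ell,x$ are arbitrary and fixed. By ReLU we mean $\phi=\sigma\max(\cdot,0)$ for any $\sigma>0$, which accounts for other weight variances. The case $L=1$ is the Affine-ReLU-Affine block of Alsubaihi et al.

A verifier $\mathcal V$ outputs $U_{\mathcal V}\in\mathbb R\cup\{\infty\}$. It is **sound** if, for *every* instance as above, Gaussian or not, $U_{\mathcal V}\ge U_f$ with probability at least $1-1/n$ over its own coins. Algorithms use exact real arithmetic and can sample Gaussians.

Let $N$ count all neurons, including inputs. Let $A$ be the $N\times N$ matrix with the blocks $A_\ell$ below the diagonal. Put $b=(x,b_1,\dots,b_L)$ and extend $a$ by zeros. A *pass* is one multiplication by $A$ or $A^\top$. A *state* $v=(z,h)$ assigns $v_i=(z_i,h_i)\in\mathbb R^2$ to each neuron. Define
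$$Rv=z-Ah,\qquad \Gamma_0=\{(z,h):|h-z|\le\epsilon\},\qquad \Gamma_\ell=\{(z,\phi(z)):z\in\mathbb R\}\quad(\ell\ge1).$$
Let $\boldsymbol\Gamma$ be the set of states with $v_i\in\Gamma_\ell$ for each neuron $i$ of each layer $\ell$. A *trajectory* is a state in $\boldsymbol\Gamma$ with $Rv=b$. Then $U_f$ is the maximum of $\langle a,h\rangle$ over trajectories.

The letter $C$ denotes constants that depend only on $L,\epsilon,\Lambda,\phi$. Constants in $O(\cdot)$ may depend on other fixed parameters as well.

### 2.2 Cell Spectral Bounds (CSB)

Consider a partition of the neurons into *cells*, each contained in one layer. A *profile* $\Sigma=(\Sigma_c)$ assigns a symmetric $2\times2$ matrix to each cell. Set
$$\langle Q,\Sigma\rangle=\sum_c\frac{|c|}n\operatorname{tr}(Q_c\Sigma_c),\qquad \|\Sigma\|_1=\sum_c\frac{|c|}n\|\Sigma_c\|_{\rm tr}.$$
Distances between profiles use $\|\cdot\|_1$, whose dual norm is $\max_c\|Q_c\|$. A state $d$ has the profile $\Sigma(d)_c=|c|^{-1}\sum_{i\in c}d_id_i^\top$, so $\|\Sigma(d)\|_1=\|d\|^2$. A projection $P$ on $\mathbb R^N$ acts on both halves of a state, and $P^\perp=I-P$.

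Let $M\ge1$ be a constant bounding the norm of all trajectories when $\|A\|\le3\sqrt\Lambda$. Given an accuracy $\eta\in(0,1)$, put $J=2\lceil M^2/\eta^2\rceil+1$. CSB has four steps, and returns $\infty$ if any check fails.

**Step 1 (norm).** Estimate $\|A\|$ from above within a factor $1.1$. Check that the estimate is at most $3\sqrt\Lambda$.

**Step 2 (cells).** Let $\mathcal P_0$ be the partition into layers. Let $P_j$ denote averaging over the cells of $\mathcal P_j$. For $j<J$, form $\mathcal P_{j+1}$ as follows.

- Take $a$, $b$, and the vectors $Ay,A^\top y$ for each normalized cell indicator $y$ of $\mathcal P_j$.
- Round their entries to the nearest multiple of $\nu_j$ in $[-1/\nu_j,1/\nu_j]$, and split each cell according to the rounded values.
- Merge each piece with fewer than $\theta_{j+1}n$ neurons into the largest piece of the same cell.

The constants $\nu_j,\theta_j$ come from Lemma 2. Check that
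$$\|P_1^\perp a\|,\quad\|P_1^\perp b\|,\quad\|P_{j+1}^\perp AP_j\|_F,\quad\|P_{j+1}^\perp A^\top P_j\|_F\ \le\ \eta\qquad(j<J).\tag{1}$$

**Step 3 (spectra).** For each $j<J$, take a finite $\eta$-net $\mathcal Q_j$ of the dual unit ball of profiles on $\mathcal P_j$. For $Q\in\mathcal Q_j$, compute $\hat\lambda_j(Q)\in[\lambda_j(Q),\lambda_j(Q)+\eta]$, where
$$\lambda_j(Q)=\max_{\|d\|\le1,\ P_jd=0}\ \Big(\langle Q,\Sigma(d)\rangle-\eta^{-1}\|Rd\|^2\Big).$$
This is the top eigenvalue of $P_j^\perp(Q-\eta^{-1}R^\top R)P_j^\perp$, with $Q$ acting neuron by neuron.

**Step 4 (enumeration).** Consider the pairs (mean, covariance) of finitely supported laws on $\Gamma_\ell$ with second moment at most $M^2/\theta_J$. They form a bounded set. Fix a finite subset $\mathcal N_\ell$ that approximates each pair within $\eta$, in Euclidean and trace norm.

A *candidate* is a level $j<J$ together with a pair $(m_c,\Sigma_c)\in\mathcal N_\ell$ for each cell $c\in\mathcal P_j$, where $\ell$ is the layer of $c$. View $m=(m_z,m_h)$ as a state that is constant on cells. Accept the candidate if
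$$\|\Sigma\|_1\le C_*,\qquad\|Rm-b\|\le C_*\eta,\qquad\langle Q,\Sigma\rangle\le M^2\hat\lambda_j(Q)+C_*\eta\quad\text{for all }Q\in\mathcal Q_j.\tag{2}$$
The constant $C_*$ is independent of $\eta$ and is fixed in the proof of Theorem 1. Return
$$U_{\rm CSB}=\max_{\text{accepted}}\ \langle a,m_h\rangle+C_*\eta,$$
or $\infty$ if nothing is accepted.

**Theorem 1.** *(CSB is Sound and Cheap) For every fixed $\eta$, CSB is sound. It uses $O(\log n)$ passes and $O(n^2\log n)$ operations.*

Theorem 1 is unconditional. As a function of the width, the cost is within a logarithmic factor of that of IBP.

### 2.3 Optimality of CSB

Call a law *standardized* if it has finite support, mean zero and identity covariance. The following assumption has a parameter $r\in\{1,2\}$.

**Assumption 1.** *Fix finitely many standardized laws $\mu_1,\mu_2,\dots$ of dimensions $r_1,r_2,\ldots\le r$, a noise level $\beta\in(0,1)$ and an integer $K$. An observer receives, for each $j$, a group of $Kk$ matrices $X\in\mathbb R^{r_j\times k}$.*

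- *Null case: all entries are independent standard Gaussians.*
- *Planted case: one uniformly random unit vector $u\in\mathbb R^k$ is drawn. Given $u$, the matrices are independent and standard Gaussian on $u^\perp$. In group $j$, $Xu=\sqrt{1-\beta^2}\,\xi+\beta\gamma$, with fresh $\xi\sim\mu_j$ and $\gamma\sim\mathcal N(0,I)$.*

*Every polynomial-time algorithm with polynomial-size advice distinguishes these cases with advantage $o(1)$ as $k\to\infty$.*

For $r=1$, this is non-Gaussian component analysis with finitely many labels, two matched moments and linearly many samples. Appendix A reviews the evidence for it. Below, *indistinguishable* refers to the same class of algorithms.

One convex cone governs both what the eigenvalue tests allow and what can be planted. A *model* assigns to each cell four vectors $\hat z_c,\hat h_c,g_c,g'_c$ in a Euclidean space, with $g_c,g'_c$ orthonormal. The space can always be taken to be $\mathbb R^4$. For such families of vectors, write
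$$[y,y']_\ell=\sum_{c\subseteq\text{layer }\ell}\frac{|c|}n\,y_c\cdot y'_c,\qquad[y]_\ell=[y,y]_\ell^{1/2},\qquad s_\ell=[\hat h]_\ell,\qquad\tau_\ell=[g',\hat h]_\ell,$$
with $s_{-1}=\tau_{-1}=0$. The model is *balanced* if
$$[\hat z-s_{\ell-1}g]_\ell=\tau_{\ell-1}\qquad(0\le\ell\le L).\tag{3}$$
Its profile consists of the Gram matrices of the pairs $(\hat z_c,\hat h_c)$. Let $\mathcal K$ be the set of profiles of balanced models. Informally, a Gaussian layer outputs noise $sg$ plus a freely directed term. The length of that term is the alignment of the layer's input with the backward noise $g'$.

We also need to describe a partly revealed matrix. A *frame* $(\mathcal P,P,A^\circ)$ consists of:

- a partition with cells of size at least $\theta n$, for a fixed $\theta>0$;
- an orthogonal projection $P$ of bounded rank that is block diagonal by layers;
- a matrix $A^\circ$ with the block pattern of $A$ and with $P^\perp A^\circ P^\perp=0$.

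We say that $A$ is *Gaussian in the frame* if $A=A^\circ+P^\perp\tilde AP^\perp$, where $\tilde A$ is the matrix of a Gaussian network. The next two statements apply to any deterministic sequence of frames.

**Proposition 1.** *Let $A$ be Gaussian in a frame, and fix $\zeta>0$. W.h.p., every state $d$ with $Pd=0$ and $\|d\|\le1$ satisfies*
$$\operatorname{dist}(\Sigma(d),\mathcal K)\le C\|Rd\|+\zeta .$$

For the converse, call a law on $\mathbb R^2$ *admissible* if it is the law of $B\xi$, where $B\in\mathbb R^{2\times3}$ and $\xi\in\mathbb R^3$ consists of independent standardized blocks of dimension at most $r$.

**Proposition 2.** *Suppose Assumption 1 holds. Let $A$ be Gaussian in a frame with $\|A^\circ\|\le C$. Give each cell an admissible law from a fixed finite list. Suppose their covariances satisfy $\|\Sigma\|_1\le C$ and $\operatorname{dist}(\Sigma,\mathcal K)<\rho$, for a fixed $\rho\in(0,1)$. Then there is a random pair $(A',d)$ such that:*

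1. *$A'$ has the block pattern of $A$, is indistinguishable from $A$, and satisfies $A'P=A^\circ P$;*
2. *the $d_i$ are independent, each with the law of its cell;*
3. *w.h.p., $\|d_z-A'd_h\|\le C\sqrt\rho$.*

Proposition 2 restricts only the covariances. The laws themselves can therefore be chosen to respect the activation function.

**Theorem 2.** *(CSB vs. All Efficient Sound Verifiers) Suppose that $\phi$ is a ReLU and Assumption 1 holds with $r=1$, or that $\phi$ is Lipschitz and it holds with $r=2$. For every $\delta>0$ there is $\eta>0$ such that, for every polynomial-time sound verifier $\mathcal V$ and every sequence of Gaussian networks as in Section 2.1,*
$$\Pr\big[\,U_{\rm CSB}\le U_{\mathcal V}+\delta\,\big]\to1 .$$

Theorem 2 compares the two bounds on the same sampled network. The accuracy $\eta$ does not depend on the competitor or on the exponent of its running time.

## 3 He-Initialized Networks

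The same tools give the size of the optimal bound in the standard setting.

**Theorem 3.** *(The Price of Soundness) Fix $L$ and $\epsilon$. Let all widths equal $n$, let $\phi=\sqrt2\max(\cdot,0)$, and let $b_1=\dots=b_L=0$ and $x\in[-1,1]^n$. Take Gaussian weights and an independent readout $a\sim\mathcal N(0,I_n)$.*

1. *$\mathbb E\,U_f\le\sqrt{2/\pi}\;2^{L/2}\epsilon$.*
2. *Some polynomial-time sound verifier has $U_{\mathcal V}\le2\cdot2^L\epsilon$ w.h.p.*
3. *Under Assumption 1 with $r=1$, every polynomial-time sound verifier has $U_{\mathcal V}\ge2^L\epsilon/5-2$ w.h.p.*

Part 1 is a standard Gaussian contraction estimate, included for comparison. Its right side is the limiting half-width of the ETB linear surrogate when every mask is the identity. Part 2 uses the constraints of LipSDP (Fazlyab et al., 2019), with one constraint per layer. Once $2^L\epsilon\ge20$, part 3 exceeds part 1 by a factor of at least $2^{L/2}/8$. Under the assumption, efficient soundness therefore costs a factor exponential in depth, which supports the decision of Alsubaihi et al. to relax it.

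These results have limits. The constant in the cost of CSB is a tower of exponentials in $1/\delta$, so CSB is not a practical method. Optimality is conditional, takes the width to infinity at fixed depth and radius, and concerns Gaussian weights rather than trained ones.

## A Comments on Assumption 1

With two matched moments, the scalar problem is believed to need about $k^{3/2}$ samples or more in polynomial time. Versions of it have statistical query lower bounds (Diakonikolas et al., 2017), low-degree lower bounds that allow labels (Damian et al., 2024), and sum-of-squares lower bounds (Diakonikolas et al., 2024). We need hardness only at $O(k)$ samples, and for ReLU only for two-point laws. The constant noise $\beta$ puts the problem outside the range of known lattice attacks (Zadik et al., 2022).

The case $r=2$ is less studied, but the usual low-degree calculation covers it. Such bounds are only evidence, and they can mispredict (Jia & Vijayaraghavan, 2026).

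**Proposition 3.** *For some $c>0$, the projection of the likelihood ratio in Assumption 1 onto polynomials of degree at most $ck$ has squared norm $1+O(k^{-1/2})$ under the null.*

*Proof.* Let $k'\in[k,O(k)]$ be the number of samples. Given $u$, sample $i$ has likelihood ratio $w_i(X_iu)$, and $w_i$ is bounded because $\beta<1$. Since two moments match, its Hermite expansion is $w_i=1+\sum_{j\ge3}w_{ij}$, with $\sum_j\mathbb E w_{ij}^2\le K'$ for a constant $K'$.

For independent $u,u'$, the squared norm equals $\sum_{j\le ck}\alpha_j\,\mathbb E(u\cdot u')^j$. Here $\alpha_j$ is the coefficient of $y^j$ in $\prod_i(1+\sum_{j'\ge3}y^{j'}\mathbb Ew_{ij'}^2)$. For $0<y\le1$, we have $\alpha_j\le y^{-j}e^{K'k'y^3}$. Take $y=(j/k')^{1/3}$ and use $|\mathbb E(u\cdot u')^j|\le(j/k)^{j/2}$. Each term with $j\ge3$ is then at most $(K''(j/k)^{1/6})^j$, for a constant $K''$. If $K''c^{1/6}\le1/2$, these terms sum to $O(k^{-1/2})$. ∎

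## B Proofs

### B.1 Four Lemmas

We use throughout that a Gaussian network has $\|A\|\le2\sqrt\Lambda+o(1)$ w.h.p.

**Lemma 1.** *If $\|A\|\le C$, $\operatorname{dist}(v,\boldsymbol\Gamma)\le\rho$ and $\|Rv-b\|\le\rho$, then some trajectory lies within $C\rho$ of $v$.*

*Proof.* Replace $v$ by a nearest state $(z,h)\in\boldsymbol\Gamma$, whose residual is at most $C\rho$. The input $\tilde x=x+h_0-z_0$ lies in the box and is within $C\rho$ of $h_0$. Run the network on $\tilde x$. Each layer multiplies the discrepancy by at most $C$ and adds at most $C\rho$. ∎

Call $(\mathcal P_0,\dots,\mathcal P_j,AP_j,P_jA)$ the *transcript* at level $j$. It determines $A_j^\circ=A-P_j^\perp AP_j^\perp$ and $\mathcal P_{j+1}$.

**Lemma 2.** *The constants $\nu_j$ and $\theta_0\ge\theta_1\ge\cdots$ can be chosen so that every cell of $\mathcal P_j$ always has size at least $\theta_jn$, and so that (1) holds w.h.p. on Gaussian networks. Given the transcript at level $j$, the matrix of a Gaussian network is Gaussian in the frame $(\mathcal P_j,P_j,A_j^\circ)$.*

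*Proof.* Put $P_{-1}=0$ and $\theta_0=1/\Lambda$. Given the transcript at level $j-1$, the projection $P_j$ is fixed and its range contains that of $P_{j-1}$. Orthogonal blocks of a Gaussian matrix are independent. Revealing $AP_j$ and $P_jA$ therefore leaves the law of $P_j^\perp AP_j^\perp$ unchanged. This proves the last claim by induction.

Suppose $\theta_0,\dots,\theta_j$ have been chosen. We claim that for some constant $K_j$, w.h.p.,
$$\|Ay\|_4,\ \|A^\top y\|_4\le K_j\|y\|\quad\text{for all }y\in\operatorname{range}P_j.$$
It suffices to treat the boundedly many normalized cell indicators $y$. Write
$$Ay=AP_{j-1}y+P_{j-1}AP_{j-1}^\perp y+P_{j-1}^\perp\tilde AP_{j-1}^\perp y .$$
The first term is controlled by induction. The second has bounded norm and is constant on cells of linear size, so its entries are bounded. In the third, $\tilde AP_{j-1}^\perp y$ has conditionally independent Gaussian entries of variance at most one, and $P_{j-1}^\perp$ increases $\|\cdot\|_4$ by at most a factor two. The argument for $A^\top$ is identical.

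Thus each vector $w$ rounded in Step 2 has bounded $\|w\|_4$. If $1/\nu_j$ is an integer, rounding changes $w$ by at most $\nu_j(\sqrt{N/n}+\|w\|_4^2)$ in norm. Splitting produces at most $D$ pieces, with $D$ depending only on $\nu_j$ and the earlier constants. If $\theta_{j+1}\le\theta_j/D$, the largest piece of each cell has size at least $\theta_{j+1}n$.

To make the rounded vector constant on the merged cells, we change at most $D\theta_{j+1}n$ entries, each by at most $2/\nu_j$. Choosing first $\nu_j$ and then $\theta_{j+1}$ small makes every $\|P_{j+1}^\perp w\|$ as small as we wish. The number of vectors $w$ does not depend on these two choices, so (1) follows. ∎

**Lemma 3.** *$\mathcal K$ is a closed convex cone.*

*Proof.* Scaling $\hat z$ and $\hat h$ by a nonnegative number preserves (3). Closedness follows from compactness of bounded models in $\mathbb R^4$.

To add two profiles, place their balanced models in orthogonal spaces and put $\hat z=\hat z^{(1)}+\hat z^{(2)}$ and $\hat h=\hat h^{(1)}+\hat h^{(2)}$. On layer $\ell$, let $g_c$ and $g'_c$ be the unit vectors along
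$$s^{(1)}_{\ell-1}g_c^{(1)}+s^{(2)}_{\ell-1}g_c^{(2)}\qquad\text{and}\qquad\tau^{(1)}_\ell g_c'^{(1)}+\tau^{(2)}_\ell g_c'^{(2)}.$$
If either vector vanishes, use the corresponding vector of the first model. Then $g_c\perp g_c'$. The profiles add, and so do each of $s_\ell^2$, $\tau_\ell^2$ and $[\hat z-s_{\ell-1}g]_\ell^2$. Since the new $\tau_\ell$ are nonnegative, (3) holds. ∎

**Lemma 4.** *Suppose that $\phi$ is a ReLU and $r=1$, or that $r=2$. Let $(m,\Sigma)$ be the mean and covariance of a finitely supported law on $\Gamma_\ell$. For every $\eta>0$, there is an admissible $d$ with covariance $\Sigma$ and $\mathbb E\operatorname{dist}(m+d,\Gamma_\ell)^2\le\eta^2$.*

*Proof.* Let $v=(z,h)$ have the given law. If $r=2$, then $v-m$ is itself admissible: whiten it, and fill the unused coordinates of $\xi$ with independent signs.

Now let $r=1$ and $\ell=0$. The variable $w=h-z$ has variance at most $\epsilon^2-(\mathbb Ew)^2$. Take the law on $\{\pm\epsilon\}$ with mean $\mathbb Ew$, and shrink it toward its mean until the variance matches. This is an affine function of a standardized two-point variable $\xi_1$. Match the remaining moments by taking $z$ affine in $\xi_1$ and an independent sign $\xi_2$. The result is supported on $\Gamma_0$.

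For $\ell\ge1$, the set $\Gamma_\ell$ is the union of the rays through $w_+=(1,\sigma)$ and $w_-=(-1,0)$. The variable $\bar v=\mathbb E[v\mid\mathbf 1\{z>0\}]$ has mean $m$ and takes at most two values, both in $\Gamma_\ell$. By the law of total covariance,
$$\Sigma-\operatorname{Cov}(\bar v)=\alpha_+^2w_+w_+^\top+\alpha_-^2w_-w_-^\top$$
for some $\alpha_\pm\ge0$. Take independent Bernoulli$(q)$ variables $I_\pm$ with $q\le1/2$, and put
$$\xi_\pm=\frac{I_\pm-q}{\sqrt{q(1-q)}},\qquad \Delta=\alpha_+\xi_+w_++\alpha_-\xi_-w_- .$$
A term with $I_\pm=1$ lies on its ray, and a term with $I_\pm=0$ has length $O(\sqrt q)$. Hence, for every $y\in\Gamma_\ell$,
$$\operatorname{dist}(y+\Delta,\Gamma_\ell)\le|y|\max(I_+,I_-)+O\big(\sqrt q+q^{-1/2}I_+I_-\big),\tag{4}$$
with a constant independent of $q$ and $y$. So $d=\bar v-m+\Delta$ is admissible, has covariance $\Sigma$, and gives expected squared distance $O(q)$. Take $q$ small. ∎

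### B.2 Proof of Theorem 1

*Cost.* For a positive semidefinite matrix of dimension $O(n)$, $O(\log n)$ power iterations from a Gaussian start estimate the top eigenvalue to any fixed relative accuracy. The failure probability can be made any fixed inverse polynomial (Kuczyński & Woźniakowski, 1992). Apply this to $A^\top A$, and to the boundedly many matrices of Step 3 after adding a constant multiple of $I$. All estimates are then correct with probability at least $1-1/n$. Steps 2 and 4 use $O(1)$ passes and $O(n)$ other operations.

*Soundness.* Suppose the estimates are correct and the checks pass. Let $v=(z,h)$ be any trajectory. The numbers $\|P_jv\|^2$ increase with $j$ and are at most $M^2$. So some even $j$ with $2\le j<J$ has
$$\|P_{j+1}v-P_{j-1}v\|\le\eta .$$
Put $m=P_jv$ and $d=v-m$. Since $z=Ah+b$,
$$Rm-b=P_jAP_j^\perp h-P_j^\perp AP_jh-P_j^\perp b .$$
In the first term, write $P_j^\perp=P_{j+1}^\perp+(P_{j+1}-P_j)$. In the second, write $P_j=P_{j-1}+(P_j-P_{j-1})$. By (1), each of these two terms has norm at most $\eta M+\eta\|A\|$. Hence $\|Rd\|=\|Rm-b\|\le C\eta$. It follows that, for all $Q$,
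$$\langle Q,\Sigma(d)\rangle\le\lambda_j(Q)\|d\|^2+\eta^{-1}\|Rd\|^2\le M^2\lambda_j(Q)+C\eta .$$
Also $\|\Sigma(d)\|_1\le M^2$, and $\langle a,h\rangle-\langle a,m_h\rangle=\langle P_j^\perp a,h\rangle\le\eta M$.

On a cell $c$, the pair $(m_c,\Sigma(d)_c)$ is the mean and covariance of the empirical law of $(v_i)_{i\in c}$. That law lives on $\Gamma_\ell$ and has second moment at most $M^2/\theta_J$. Replacing each pair by its approximation in $\mathcal N_\ell$ changes the quantities above by at most $C\eta$. For a large enough $C_*$, the resulting candidate is accepted and $U_{\rm CSB}\ge\langle a,h\rangle$. ∎

### B.3 Proof of Proposition 1

We use the following form of Gordon's inequality. Let $X(d,y)$ and $Y(d,y)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb EX(d,y)X(d',y')\ge\mathbb EY(d,y)Y(d',y'),$$
with equality when $d=d'$. Then for every continuous $\psi$,
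$$\Pr[\min_d\max_y(X+\psi)\ge0]\ \ge\ \Pr[\min_d\max_y(Y+\psi)\ge0].$$
Comparisons for sums of bilinear forms, as used here, also appear in Akhtiamov et al. (2024).

*Repairing a model.* Take any model whose profile has norm at most one, and put $D_\ell=([\hat z-s_{\ell-1}g]_\ell-\tau_{\ell-1})_+$. We claim that its profile is within $C_1\sum_\ell D_\ell$ of $\mathcal K$, where $C_1$ depends only on $L$ and $\Lambda$.

First flip the sign of $g'$ on each layer where $\tau_\ell<0$. This can only decrease the $D_\ell$. If the left side of (3) is too large, move $\hat z$ on layer $\ell$ toward $s_{\ell-1}g$ by a distance $D_\ell$. If it is too small, rotate $g'$ on layer $\ell-1$ toward a new orthogonal direction until equality holds. Each repair affects only one equation. The claim follows from Cauchy–Schwarz and the inequality
$$\|ZZ^\top-Z'Z'^\top\|_{\rm tr}\le(\|Z\|_F+\|Z'\|_F)\,\|Z-Z'\|_F .$$

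*The comparison.* Let $d=(z,h)$ range over the states in the proposition. Let $y\in\mathbb R^N$ range over vectors with $Py=0$ and $\|y_\ell\|\le1$ on every layer. With independent standard Gaussian vectors $\gamma,\gamma'\in\mathbb R^N$ and scalars $\gamma''_\ell$, define
$$X=\langle y,\tilde Ah\rangle+\frac1{\sqrt n}\sum_{\ell=1}^L\gamma_\ell''\|y_\ell\|\|h_{\ell-1}\|,\qquad Y=\sum_{\ell=1}^L\Big(\|h_{\ell-1}\|\langle\gamma_\ell,y_\ell\rangle+\|y_\ell\|\langle\gamma'_{\ell-1},h_{\ell-1}\rangle\Big).$$
The covariance of $X$ minus that of $Y$ is
$$\frac1n\sum_{\ell=1}^L\big(\|h_{\ell-1}\|\|h'_{\ell-1}\|-\langle h_{\ell-1},h'_{\ell-1}\rangle\big)\big(\|y_\ell\|\|y'_\ell\|-\langle y_\ell,y'_\ell\rangle\big).$$
This is nonnegative and vanishes when $d=d'$. With the convention $h_{-1}=0$,
$$\max_y\,(Y-\langle y,z\rangle)=\sum_{\ell=0}^L\Big(\big\|z_\ell-\|h_{\ell-1}\|(P^\perp\gamma)_\ell\big\|+\langle\gamma'_{\ell-1},h_{\ell-1}\rangle\Big)_+ .\tag{5}$$

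Restrict $z,h,\gamma,-\gamma'$ to each cell $c$ and divide by $\sqrt{|c|}$. W.h.p., a change of size $o(1)$ makes the last two vectors orthonormal on every cell, and $\|P\gamma\|=o(1)$. This gives a model with profile $\Sigma(d)$, for which (5) equals $\sum_\ell D_\ell+o(1)$ uniformly in $d$.

Take $\psi=-\langle y,z\rangle-(\operatorname{dist}(\Sigma(d),\mathcal K)-\zeta/2)/C_1$. By the repair claim, $\min\max(Y+\psi)\ge0$ w.h.p. Gordon's inequality gives the same for $X$. The $\gamma''$ term in $X$ is uniformly $o(1)$. Since $Py=Ph=0$, we have $\langle y,\tilde Ah-z\rangle=-\langle y,Rd\rangle\le\sqrt{L+1}\,\|Rd\|$. The proposition follows. ∎

### B.4 Proof of Proposition 2

We build the weights from the samples in Assumption 1. In the null case, the weights have exactly the right law, and a $k$-dimensional space of states nearly satisfies $z=A'h$. In the planted case, the hidden direction selects the desired state from this space.

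**Step 1: aligning the model with the laws.** Take a balanced model in $\mathbb R^4$ whose profile $\Sigma'$ has $\|\Sigma-\Sigma'\|_1\le\rho$. Let $Z_c\in\mathbb R^{2\times4}$ have rows $\hat z_c,\hat h_c$. Let the law on cell $c$ be that of $B_c\xi$.

Polar decomposition gives $Z_c=(\Sigma'_c)^{1/2}O'$ and $B_c=\Sigma_c^{1/2}O''$, where $O'$ and $O''$ have orthonormal rows. Add a third orthonormal row to each, obtaining $\bar O'$ and $\bar O''$. Put $O_c=\bar O''^\top\bar O'\in\mathbb R^{3\times4}$. Then $O_c$ has orthonormal rows and $B_cO_c=\Sigma_c^{1/2}O'$.

The Powers–Størmer inequality (1970) states that $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_{\rm tr}$ for $S,S'\succeq0$. It gives
$$\sum_c\frac{|c|}n\|Z_c-B_cO_c\|_F^2\le\rho.\tag{6}$$

**Step 2: the randomness.** Put $\beta=\sqrt\rho$, $T=\lceil1/\rho\rceil$ and $k=\lceil\kappa n\rceil$, where $\kappa>0$ is a small constant chosen last. For each neuron $i$, stack unused samples from the groups corresponding to the blocks of its $\xi$. This gives $X_i\in\mathbb R^{3\times k}$ and uses $O(k)$ samples in total.

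We next create matrices $\Omega_i^0,\dots,\Omega_i^T\in\mathbb R^{4\times k}$. Let $\Omega_i$ denote their stack, and put $\bar\Omega_i=T^{-1/2}\sum_{t=0}^{T-1}\Omega_i^t$. For $i\in c$, we have $O_c\bar\Omega_i=F_c\Omega_i$ for a matrix $F_c$ with orthonormal rows. Set
$$\Omega_i=F_c^\top X_i+(I-F_c^\top F_c)\hat\Omega_i,$$
with $\hat\Omega_i$ fresh and standard Gaussian. Then $O_c\bar\Omega_i=X_i$. In the null case, all entries of all the $\Omega_i^t$ are independent standard Gaussians.

For a family $y=(y_c)$ on one layer, let $G^t(y)$ be the matrix with rows $y_c^\top\Omega_i^t/\sqrt n$, as $i$ ranges over that layer. Define $\bar G(y)$ in the same way from $\bar\Omega_i$.

Write $\approx$ for equality up to $O(\sqrt\kappa)$ in operator norm, w.h.p. in the null case. The hidden constant may depend on $T$, $\theta$ and the rank bound, but not on $\kappa$. For bounded families $y,y'$ on layer $\ell$, and any deterministic $D$ of bounded rank and norm,
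$$G^t(y)^\top G^{t'}(y')\approx\mathbf 1\{t=t'\}\,[y,y']_\ell\,I_k,\qquad DG^t(y)\approx0.\tag{7}$$
The first relation is the usual sample covariance bound, from Bernstein's inequality and a net of the sphere in $\mathbb R^k$. For the second, a fixed Euclidean unit vector times $G^t(y)$ has $k$ independent Gaussian entries of variance $O(1/n)$.

**Step 3: the weights.** Fix $\ell\ge1$, and write $s=s_{\ell-1}$ and $\tau=\tau_{\ell-1}$. By (3), there are families $p$ on layer $\ell-1$ and $e$ on layer $\ell$ with
$$[p]_{\ell-1}=[e]_\ell=1,\qquad\hat h=sp\ \text{ on layer }\ell-1,\qquad\hat z=sg+\tau e\ \text{ on layer }\ell .$$
These families are bounded because cells have linear size. Also $s[g',p]_{\ell-1}=\tau$. Below, $g$ is taken on layer $\ell$ and $g'$ on layer $\ell-1$.

Let $\Pi_0$ and $\Pi'_0$ be the blocks of $P^\perp$ on layers $\ell-1$ and $\ell$. Write $\operatorname{orth}(H)=H(H^\top H)^{-1/2}$. For $t=1,\dots,T$, define
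$$S_t=\operatorname{orth}\big(\Pi_{t-1}G^{t-1}(p)\big),\qquad\Pi_t=\Pi_{t-1}-S_tS_t^\top,$$
$$S'_t=\operatorname{orth}\big(\Pi'_{t-1}G^{t-1}(e)\big),\qquad\Pi'_t=\Pi'_{t-1}-S'_tS_t'^\top .$$
For small $\kappa$, these are almost surely well defined, since $p$ and $e$ are each nonzero on some cell of size at least $\theta n$. By (7) and induction, $S_t\approx G^{t-1}(p)$ and $S_t'\approx G^{t-1}(e)$.

With $\hat A_\ell$ a fresh matrix of independent $\mathcal N(0,1/n)$ entries, set
$$A'_\ell=A_\ell^\circ+\sum_{t=1}^T\Big(\Pi'_{t-1}G^t(g)S_t^\top+S'_tG^t(g')^\top\Pi_t\Big)+\Pi'_T\hat A_\ell\Pi_T.\tag{8}$$
Clearly $A'P=A^\circ P$.

**Step 4: the null law is exact.** Condition on all $\Omega_i^{t'}$ with $t'<t$. This fixes $S_t$ and $S_t'$ in every layer. The matrices $G^t(g)$ and $G^t(g')$ of all layers remain mutually independent with independent $\mathcal N(0,1/n)$ entries, because $g_c$ and $g'_c$ are orthonormal.

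For a fresh Gaussian matrix $H$,
$$\Pi'_{t-1}H\Pi_{t-1}=\Pi'_{t-1}(HS_t)S_t^\top+S'_t(S_t'^\top H)\Pi_t+\Pi'_tH\Pi_t,$$
and the three terms are independent. So the last summand and the remainder in (8) can be replaced together by $\Pi'_{T-1}\hat A_\ell\Pi_{T-1}$, in all layers at once, without changing the law of $A'$. Repeating this $T$ times gives $A^\circ+P^\perp\hat AP^\perp$.

Thus, in the null case, $A'$ has the law of $A$. The construction takes polynomial time, with the frame and the model as advice. By Assumption 1, the matrix $A'$ of the planted case is indistinguishable from $A$.

**Step 5: a space of near solutions.** We have $\Pi_{t'}S_t=S_t$ for $t'<t$, and $\Pi_{t'}S_t=0$ otherwise. Hence
$$A'_\ell S_t=A_\ell^\circ S_t+\Pi'_{t-1}G^t(g)+\sum_{1\le t'<t}S'_{t'}\,G^{t'}(g')^\top S_t .$$
Apply (7). The first term is $\approx0$, since $A^\circ$ has bounded rank. The second is $\approx G^t(g)$. In the sum, only $t'=t-1$ survives. Multiplying by $s$ gives
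$$A'_\ell\,G^{t-1}(\hat h)\approx s\,G^t(g)+\tau\,G^{t-2}(e)\qquad(1\le t\le T),$$
where $G^{-1}=0$. Sum over $t$ and divide by $\sqrt T$:
$$A'_\ell\,\bar G(\hat h)\approx\bar G(\hat z)+T^{-1/2}\big(sG^T(g)-sG^0(g)-\tau G^{T-1}(e)\big).$$
For small $\kappa$, the last bracket has norm at most $C$ by (7). Fix $\kappa$ small enough that also all the $\approx$ errors are below $\sqrt\rho$. Then, w.h.p. in the null case,
$$\|\bar G(\hat z)-A'_\ell\,\bar G(\hat h)\|\le C\sqrt\rho\qquad(1\le\ell\le L).\tag{9}$$
The algorithm that builds $A'$ can test (9) in polynomial time. By Assumption 1, (9) therefore holds w.h.p. in the planted case too.

**Step 6: the planted state.** In the planted case, $X_iu=\sqrt{1-\beta^2}\,\xi_i+\beta\gamma_i$. For $i\in c$, put
$$d_i=B_c\xi_i,\qquad\omega_i=\bar\Omega_iu,\qquad d'_i=Z_c\,\omega_i .$$
The $d_i$ are independent and have the required laws. Apply (9) to $\sqrt n\,u$, and note that $\hat z=0$ on layer $0$ by (3). This gives $\|d'_z-A'd'_h\|\le C\sqrt\rho$.

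Given $u$, the pairs $(\xi_i,\omega_i)$ are independent and have bounded fourth moments. Each $\omega_i$ has mean zero and identity covariance, and $O_c\omega_i=X_iu$. Therefore
$$\mathbb E|d_i-d_i'|^2\le2\|Z_c-B_cO_c\|_F^2+4\beta^2\operatorname{tr}\Sigma_c .$$
By (6) and Chebyshev's inequality, $\|d-d'\|\le C\sqrt\rho$ w.h.p. Finally, $\|A'\|\le C$ w.h.p., because this holds for $A$ and can be tested. Hence $\|d_z-A'd_h\|\le C\sqrt\rho$ w.h.p. ∎

### B.5 Proof of Theorem 2

**Accepted profiles are close to $\mathcal K$.** W.h.p., the eigenvalue estimates are correct and, by Lemma 2, the checks pass. Proposition 1 holds for every sequence of frames, hence uniformly over frames. Conditioning on each transcript, its conclusion holds w.h.p. with $\zeta=\eta$ at all levels $j<J$.

On this event, take an accepted candidate $(j,m,\Sigma)$. By Lemma 3 and duality, some $Q^*$ in the dual unit ball is nonpositive on $\mathcal K$ and has $\langle Q^*,\Sigma\rangle=\operatorname{dist}(\Sigma,\mathcal K)$. For $\|d\|\le1$ with $P_jd=0$,
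$$\langle Q^*,\Sigma(d)\rangle\le\operatorname{dist}(\Sigma(d),\mathcal K)\le C\|Rd\|+\eta\le\eta^{-1}\|Rd\|^2+C\eta .$$
So $\lambda_j(Q^*)\le C\eta$. The function $\lambda_j$ is $1$-Lipschitz in the dual norm. Applying (2) to the net point nearest $Q^*$, we conclude that every accepted candidate satisfies
$$\operatorname{dist}(\Sigma,\mathcal K)<C\eta,\qquad\|\Sigma\|_1\le C,\qquad\|Rm-b\|\le C\eta,\qquad\|A_j^\circ\|\le C.\tag{10}$$

**Fixing one candidate.** Suppose that a polynomial-time sound $\mathcal V$ has $U_{\mathcal V}<U_{\rm CSB}-\delta$ with probability bounded away from zero, for infinitely many $n$. Then, with probability bounded away from zero, some candidate satisfies both (10) and
$$U_{\mathcal V}<\langle a,m_h\rangle+C_*\eta-\delta.\tag{11}$$
There are boundedly many candidates. For a candidate of level $j$, condition (10) and the right side of (11) depend only on the transcript at level $j$.

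By averaging, for each such $n$ we can fix a level, a transcript and a candidate that satisfy (10) and for which (11) has conditional probability at least a constant $p_0>0$. By Lemma 2, $A$ is conditionally Gaussian in the frame $(\mathcal P_j,P_j,A_j^\circ)$.

**Planting it.** Lemma 4 assigns an admissible law to every pair in the finite lists $\mathcal N_\ell$. Apply Proposition 2 to these laws with $\rho=C\eta$, obtaining $(A',d)$. Put $v=(z,h)=m+d$. The following hold w.h.p.

- $\|A'\|\le C$, by indistinguishability.
- $\|z-A'h-b\|\le C\sqrt\eta$. This uses (10), Proposition 2 and $A'm_h=A_j^\circ m_h=Am_h$.
- $\operatorname{dist}(v,\boldsymbol\Gamma)\le C\eta$, by Lemma 4 and the law of large numbers.
- $\langle a,d_h\rangle=o(1)$, since it has mean zero and variance $O(1/n)$.

By Lemma 1, the network with weights $A'$ has true maximum at least $\langle a,m_h\rangle-C\sqrt\eta$ w.h.p. Soundness forces the output of $\mathcal V$ on $A'$ to be at least this large w.h.p.

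The constants here do not depend on $\eta$ or $\mathcal V$. Choose $\eta$ so small that $\rho<1$ and $C\sqrt\eta+C_*\eta<\delta$. Then the test (11) accepts $A'$ with probability $o(1)$, and accepts $A$ with probability at least $p_0$. This contradicts indistinguishability. ∎

### B.6 Proof of Theorem 3

**Part 1.** Condition on the weights. Since $\phi$ is $\sqrt2$-Lipschitz, the Sudakov–Fernique inequality gives
$$\mathbb E_a\max_{\tilde x}\langle a,\phi(z_L)\rangle\le\sqrt2\;\mathbb E_a\max_{\tilde x}\langle A_L^\top a,h_{L-1}\rangle .$$
Now $A_L^\top a=\|a\|a'$, where $a'$ is standard Gaussian and independent of $a$ and of the earlier layers. Also $\mathbb E\|a\|\le1$. Repeating this $L$ times bounds $\mathbb EU_f$ by $2^{L/2}\,\mathbb E\max_{\tilde x}\langle a',\tilde x\rangle=2^{L/2}\epsilon\sqrt{2/\pi}$.

**Part 2.** Use the partition into layers, for which $\mathcal K$ does not depend on $n$. Let $v^*$ be the trajectory of the center $x$. For any trajectory $v$, the difference $d=v-v^*$ lies in $\ker R$, and its profile satisfies
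$$\Sigma_0^{hh}\le\epsilon^2,\qquad\Sigma_\ell^{hh}\le\sqrt2\,\Sigma_\ell^{zh}\quad(1\le\ell\le L).\tag{12}$$
Maximize $\Sigma_L^{hh}$, subject to (12), over sums of profiles of vectors in $\ker R$. This is a semidefinite program. Call its value $s_*^2$. The verifier returns $\infty$ unless $\|A\|\le3$. Otherwise it computes $s_*$ from above within $\epsilon/10$ and returns $f(x)+\|a\|s_*$. This is sound by Cauchy–Schwarz.

When $\|A\|\le3$, the feasible profiles are bounded. By Proposition 1 with $P=0$, and by Lemma 3, w.h.p. they all lie within any fixed $\zeta>0$ of $\mathcal K$. By compactness, it suffices to bound $s_L$ for balanced models that satisfy (12).

Write $|[g,\hat h]_\ell|=\alpha_\ell s_\ell$ and $|\tau_\ell|=\alpha'_\ell s_\ell$, where $\alpha_\ell^2+\alpha_\ell'^2\le1$. By (3) and (12),
$$s_\ell^2\le\sqrt2\,[\hat z,\hat h]_\ell\le\sqrt2\,s_\ell s_{\ell-1}(\alpha_\ell+\alpha'_{\ell-1}).$$
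The $L$ factors $\alpha_\ell+\alpha'_{\ell-1}$ sum to at most $2+\sqrt2(L-1)$. By the AM–GM inequality,
$$s_L\le2^L\epsilon\Big(1+\frac{\sqrt2-1}L\Big)^L<1.52\cdot2^L\epsilon .$$
Since $f(x)\to0$ and $\|a\|\to1$ in probability, part 2 follows.

**Part 3.** By averaging, it suffices to treat a fixed typical readout. So assume that $\|a\|_4\le2$, $\|a\|\to1$ and $\frac1n\sum_i(a_i)_+\to1/\sqrt{2\pi}$, and that each sign occurs at least $n/3$ times. Use the frame with $P=0$ and $A^\circ=0$. Its cells are the layers, with the last layer split by the sign of $a_i$.

Take orthonormal $g,g'$ and put $e_\pm=(g\pm g')/\sqrt2$. Let $s_\ell=2^\ell\epsilon$. Set $\hat z_0=0$, $\hat h_L=0$, and
$$\hat h_\ell=s_\ell e_+\quad(\ell<L),\qquad\hat z_\ell=s_{\ell-1}\Big(g+\frac{e_+}{\sqrt2}\Big)=\frac{s_\ell}{\sqrt2}e_++\frac{s_\ell}{\sqrt8}e_-\quad(\ell\ge1).$$
Then $\tau_\ell=s_\ell/\sqrt2$ for $\ell<L$, so the model is balanced. In the notation of Lemma 4, with $\sigma=\sqrt2$, the following admissible laws have exactly its profile.

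- On layer $0$, take $d_i=(0,\pm\epsilon)$ with a uniform sign.
- On layers $1\le\ell<L$, take $d_i=\frac{s_\ell}{\sqrt2}\xi_+w_++\frac{s_\ell}{\sqrt8}\xi_-w_-$.
- On layer $L$, take $d_i=\sqrt{5/8}\,s_L(\pm1,0)$ with a uniform sign if $a_i>0$. Otherwise take $d_i=\sqrt{5/8}\,s_L\,\xi_-w_-$.

Apply Proposition 2 with a small $\rho$. Let $v^*$ be the trajectory of $x$ under $A'$. W.h.p., $\|A'\|\le3$, $\|v^*\|_4\le C$ and $\|z_L^*\|\le1.1$. Indeed, these properties can be tested. They hold for Gaussian weights, where each $z_\ell^*$ has conditionally independent centered Gaussian entries of variance $\|x\|^2+o(1)$.

Let $v=v^*+d$, with its last activations reset to $h_L=\phi(z_L)$. Its residual is at most $C\sqrt\rho$ w.h.p. On layers $0$ and $L$, it satisfies the constraints exactly. On each other layer, w.h.p. at most $3qn$ neurons have $\max(I_+,I_-)=1$, and at most $2q^2n$ have $I_+I_-=1$. So (4), Cauchy–Schwarz and the bound on $\|v^*\|_4$ give $\operatorname{dist}(v,\boldsymbol\Gamma)\le Cq^{1/4}$.

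On the last layer, neurons with $a_i\le0$ have $(d_z)_i\le C\sqrt q$. The law of large numbers therefore gives
$$\langle a,\phi(d_{z,L})\rangle\ge\frac{\sqrt{5/8}}{2\sqrt\pi}\,s_L-C\sqrt q-o(1),\qquad\text{where }\frac{\sqrt{5/8}}{2\sqrt\pi}>\frac15 .$$
Adding $z_L^*$ inside $\phi$ changes this by at most $1.1\sqrt2+o(1)<1.6$.

Take $q$ and $\rho$ small. By Lemma 1, the network with weights $A'$ has true maximum at least $2^L\epsilon/5-2$ w.h.p. A sound verifier returns at least this value on $A'$ w.h.p. If it runs in polynomial time, indistinguishability forces it to do so on $A$ as well. ∎
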